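\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\inte}{int}

\title[Continuous choices in generalized derivatives]{Continuous choices in generalized derivatives of set-valued maps: The tangential and normal approaches with parameters}
\author{Claude}
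\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A generalized derivative of a set-valued map, in the sense of Pang, says where a point of one value can be moved in a nearby value. We ask when the new point can be chosen continuously as the data run through a family of dimension $k$, and give three characterizations. For every closed graph, the generalized Mordukhovich criterion stays exact once limiting normals are replaced by normals of order $k$. For piecewise polyhedral graphs, the tangential criterion stays exact once ``nonempty'' is replaced by ``$(k-1)$-connected''. This computes the normals of order $k$, and shows that the question is undecidable for $k=2$. The third characterization determines what the convexified coderivative alone can guarantee, in terms of sums of $k+1$ elements of its graph. For complementarity constraints, the normals of order $k$ pass from the M-multipliers to the C-multipliers as $k$ grows. We also obtain selection and right inverse theorems.
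\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A \emph{set-valued map} $S:\R^n\tto\R^m$ assigns a set $S(x)\subset\R^m$ to each $x$, such as the feasible set of a problem with data $x$. The Aubin property says that when $x$ changes to $x'$, a point $y\in S(x)$ can be replaced by a point $y'\in S(x')$ at a distance of order $\|x-x'\|$. The generalized derivatives of \cite{P1} also say in which directions $y'$ may be found. Recall that a \emph{prefan} is a positively homogeneous map $H:\R^n\tto\R^m$ with nonempty compact convex values whose outer norm $\|H\|^+:=\sup\{\|y\|:y\in H(p),\ \|p\|\le1\}$ is finite. We write $(H+\delta)(p):=H(p)+\delta\|p\|\B$, where $\B$ is the closed unit ball.

\begin{defn}\label{d:pang}\cite{P1} (Generalized differentiability)
The map $S$ is \emph{pseudo strictly $H$-differentiable} at $(\bar x,\bar y)\in\gph S$ if for each $\delta>0$ there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that, whenever $x,x'\in U$ and $y\in S(x)\cap V$, some $y'$ satisfies
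\begin{equation}\label{e:move}
y'\in S(x')\quad\text{and}\quad y-y'\in(H+\delta)(x-x').
\end{equation}
\end{defn}

For a locally closed graph and a prefan $H$, Pang \cite[Theorems 3.8 and 5.4]{P2} proved that this property is equivalent to each of the following conditions:
\begin{gather}
G(p)\cap[-H(-p)]\ne\emptyset\quad\text{for all }p\neq0\text{ and all }G,\label{e:tan}\\
\min_{y\in H(p)}\ip uy\le\ip vp\quad\text{for all }p,\ u\text{ and }v\in D^*S(\bar x\mid\bar y)(u).\label{e:nor}
\end{gather}
Here $G$ runs through the graphical limits of graphical derivatives of $S$ at points tending to $(\bar x,\bar y)$, and $D^*S$ is the limiting coderivative. These extend the Aubin criterion \cite{DQZ} and the Mordukhovich criterion \cite[Theorem 9.40]{RW}. Pang also showed that, under the Aubin property, the generalized derivatives and the convexified coderivative determine each other.

In a path following or minimax argument, one has to move a whole curve or surface of feasible points. Definition \ref{d:pang} moves each point separately, and may tear the curve apart. So we ask: \emph{for which generalized derivatives can $y'$ be chosen continuously?}

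Fix an integer $k\ge0$. A \emph{parameter space} is a compact metrizable space $P$ of covering dimension at most $k$, and a \emph{family} is a continuous map defined on a parameter space. Relations between families on the same $P$ are understood pointwise.

\begin{defn}\label{d:main} (Generalized differentiability with parameters)
The map $S$ is \emph{pseudo strictly $H$-differentiable with $k$ parameters} at $(\bar x,\bar y)$ if for each $\delta>0$ there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ with this property: for every parameter space $P$ and all families $x,x':P\to U$ and $y:P\to V$ with $y\in S(x)$, some family $y':P\to\R^m$ satisfies \eqref{e:move}. When $H(p)=\kappa\|p\|\B$, we speak of the \emph{Aubin property with $k$ parameters}. The infimum of such $\kappa$ is denoted by $\lip_kS(\bar x\mid\bar y)$.
\end{defn}

If $k\ge2n+m$ and the graph is locally closed, the triples $(x,y,x')$ themselves form a parameter space. The definition then asks for one continuous function $y'(x,y,x')$.

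\begin{example}\label{x:first} (Same derivatives, different answers)
By \eqref{e:tan}, the maps $x\mapsto[-|x|,|x|]$ and $x\mapsto\{-x,x\}$ have the same prefans as generalized derivatives at $(0,0)$, namely those with $[-1,1]\subset H(\pm1)$. For the first map, the projection of $y$ onto $S(x')$ is a continuous choice. For the second, let $(x,y)$ run along the graph from $(t,t)$ through $(0,0)$ to $(t,-t)$, and let $x'\equiv t$. Then $y'$ would have to join $t$ to $-t$ inside $\{-t,t\}$. So no prefan works with one parameter.
\end{example}

Continuous choices are usually obtained from convexity. Dontchev \cite{Do} treats convex values, and Arutyunov, Izmailov and Zhukovskiy \cite{AIZ} treat Lipschitz equations whose Clarke Jacobian consists of surjective matrices. Michael's finite dimensional theorem \cite{Mi} replaces convexity by uniform local connectivity of the values, which has to be verified separately. We know of no earlier characterization of Definition \ref{d:main}, even for the Aubin property.

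Several of our ideas have close relatives elsewhere. Definition \ref{d:normal} adapts the weak slope of Degiovanni and Marzocchi \cite{DM} to families of a given dimension; see \cite{CD} for convex cones built on the weak slope. The connectivity conditions of Section \ref{s:second} are of the kind used in stratified and piecewise linear Morse theory \cite{GM,BB}. A cohomological counterpart of our hierarchy of cones is the truncated microsupport of Kashiwara, Monteiro Fernandes and Schapira \cite{KMS1,KMS2}. It governs the vanishing of sheaf cohomology, while we have to construct continuous maps with prescribed displacements. Finally, the pointedness condition of Section \ref{s:third} has the same form as the tameness condition of Bieri and Groves \cite{BG} in group theory.

\subsection{Contributions of this paper}

We work with prefans that are continuous in the Pompeiu--Hausdorff distance. Theorem \ref{t:first} holds for every locally closed graph. It shows that Definition \ref{d:main} is equivalent to \eqref{e:nor} for a coderivative $D^*_kS$ of order $k$, where $D^*_0S=D^*S$.

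Theorem \ref{t:second} computes this coderivative for locally conical graphs. In the piecewise polyhedral case, it shows that Definition \ref{d:main} holds if and only if all the sets in \eqref{e:tan} are $(k-1)$-connected. Section \ref{s:ex} gives examples, including the undecidability of the case $k=2$.

By Example \ref{x:first}, the convexified coderivative does not decide our question. Theorem \ref{t:third} determines exactly when a bound on it forces a positive answer.

In Section \ref{s:app} we find $\lip_k$ for complementarity systems, weaken the hypothesis of the local right inverse theorem of \cite{AIZ}, and prove selection theorems for maps with nonconvex values. One borderline case of this last application remains open.

\subsection{Preliminaries and notation}

Norms are Euclidean, and $\B_r(z):=z+r\B$. As in \cite{RW}, $T_C$, $\hat N_C$ and $N_C$ are the tangent, regular normal and limiting normal cones of $C$, and $v\in D^*S(\bar x\mid\bar y)(u)$ means $(v,-u)\in N_{\gph S}(\bar x,\bar y)$. Cones need not be convex. The collection of all set limits of $T_C(z_j)$, where $z_j\in C$ and $z_j\to\bar z$, is written $\cL_C(\bar z)$. This is the $\mathrm{LIMSUP}$ of \cite{P2}, and it contains $T_C(\bar z)$.

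The letter $B$ always denotes a nonempty compact convex set, and $B_\delta:=B+\delta\B$. We often use the identity $sB+tB=(s+t)B$ for $s,t\ge0$. We say that $B$ is \emph{polar} to a cone $N$ if
\[
\min_{b\in B}\ip\nu b\le0\quad\text{for all }\nu\in N.
\]

A space is \emph{$(k-1)$-connected} if it is nonempty and, for $1\le j\le k$, each continuous map into it from the sphere $\mathbb S^{j-1}$ extends to the ball $\mathbb D^j$. Besides Brouwer's theorem, we use three facts from topology.
\begin{enumerate}
\item[(T1)] Every open cover of a subset of a parameter space is refined by a locally finite, relatively closed cover in which no point lies in more than $k+1$ sets \cite[Section 3.2]{En}.
\item[(T2)] If $X\subset\R^d$ is locally contractible and $(k-1)$-connected, then every continuous map from a closed subset of a parameter space into $X$ extends to the whole parameter space (Kuratowski's theorem, see \cite[Chapter V]{Hu}).
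\item[(T3)] The union of finitely many compact convex sets is homotopy equivalent to their nerve \cite{Bo}.
\end{enumerate}

\section{A first characterization: Normals of order $k$}\label{s:first}

In this section we reduce Definition \ref{d:main} to a test on one linear functional at a time. The following is in force for the rest of the paper.

\begin{assumption}
The map $S:\R^n\tto\R^m$ is locally closed at $(\bar x,\bar y)\in\gph S$, the prefan $H:\R^n\tto\R^m$ is continuous, and $C\subset\R^d$ is locally closed at $\bar z\in C$.
\end{assumption}

\begin{defn}\label{d:normal} (Normals of order $k$)
A vector $\nu$ \emph{admits ascent} if there are $M,r>0$ such that, for all families $z:P\to C\cap\B_r(\bar z)$ and $\tau:P\to[0,r]$, some family $z':P\to C$ satisfies
\[
\|z'-z\|\le M\tau\quad\text{and}\quad\ip\nu{z'-z}\ge\tau .
\]
The remaining vectors are the \emph{normals of order $k$}, and they form the set $N^k_C(\bar z)$. We write $v\in D^*_kS(\bar x\mid\bar y)(u)$ if $(v,-u)\in N^k_{\gph S}(\bar x,\bar y)$.
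\end{defn}

The vectors that admit ascent form an open set which omits $0$ and is invariant under positive scaling. So the sets $N^k_C(\bar z)$ are closed cones, and they increase with $k$. Proposition \ref{p:sum} will show that $N^0_C(\bar z)=N_C(\bar z)$. Thus the condition below is \eqref{e:nor} when $k=0$.

\begin{thm}\label{t:first} (Mordukhovich criterion with parameters)
The map $S$ is pseudo strictly $H$-differentiable with $k$ parameters at $(\bar x,\bar y)$ if and only if
\[
\min_{y\in H(p)}\ip uy\le\ip vp\quad\text{for all }p,\ u\text{ and }v\in D^*_kS(\bar x\mid\bar y)(u).
\]
In particular, $\lip_kS(\bar x\mid\bar y)=\|D^*_kS(\bar x\mid\bar y)\|^+$, and this is finite if and only if $D^*_kS(\bar x\mid\bar y)(0)=\{0\}$.
\end{thm}

The proof uses sets as tangents, as is done in viability theory \cite{CNV}.

\begin{defn}\label{d:tangent} ($k$-tangent sets)
The set $B$ is \emph{$k$-tangent} to $C$ at $\bar z$ if for each $\delta>0$ there is $r>0$ such that, for all families $z:P\to C\cap\B_r(\bar z)$ and $\tau:P\to[0,r]$, some family $z':P\to C$ satisfies $z'-z\in\tau B_\delta$. We then say that $z$ is \emph{moved for time $\tau$ with velocity in $B_\delta$}.
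\end{defn}

A vector $\nu$ admits ascent exactly when $\ip\nu\cdot$ is positive on some $k$-tangent set. Indeed, in one direction take $\{b\in M\B:\ip\nu b\ge1\}$, and in the other rescale $\tau$. If $\Phi$ is a local $\mathcal C^1$ diffeomorphism, its strict differentiability shows that $B$ is $k$-tangent to $C$ at $\bar z$ if and only if $\nabla\Phi(\bar z)B$ is $k$-tangent to $\Phi(C)$ at $\Phi(\bar z)$. Hence normals of order $k$ obey the usual rule for a change of coordinates.

\begin{lem}\label{l:dir} (One direction at a time)
The map $S$ is pseudo strictly $H$-differentiable with $k$ parameters at $(\bar x,\bar y)$ if and only if
\[
B(p):=\{p\}\times[-H(-p)]
\]
is $k$-tangent to $\gph S$ there for every $p\neq0$.
\end{lem}

\begin{proof}
For necessity, take $x'=x+\tau p$. For sufficiency we use a correction scheme like the one in \cite[Lemma 2.3]{P2}. Let $\kappa:=\|H\|^+$ and $0<\eta<1/4$. As $H$ is continuous, there are unit vectors $p_1,\dots,p_l$ and a continuous partition of unity $\{\lambda_i\}$ on the unit sphere such that $B(p_i)\subset B(p)_\eta$ whenever $\lambda_i(p)>0$.

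Consider families $z=(x,y)$ in $\gph S$ and $x'$, and put $w:=x'-x$. The times $\tau_i:=\|w\|\lambda_i(w/\|w\|)$, taken to be $0$ where $w=0$, are continuous. For $i=1,\dots,l$ in turn, move for time $\tau_i$ with velocity in $B(p_i)_\eta$. The result is a family $z_1=(x_1,y_1)$ in $\gph S$ with
\[
z_1-z\in B(w)+2\eta\|w\|\B .
\]
Repeat this with $z_1$ in place of $z$ and the same $x'$, and so on. Then $\|x'-x_j\|\le(2\eta)^j\|w\|$, and the total distance travelled is at most $2(2+\kappa)\|w\|$. So if $U$ and $V$ are small, all the moves are possible, and $z_j$ converges uniformly to a family $(x',y')$ in $\gph S$. It satisfies
\[
y-y'\in H(-w)+\Big(2\eta+(\kappa+2\eta)\frac{2\eta}{1-2\eta}\Big)\|w\|\B .
\]
Since $\eta$ can be arbitrarily small, the lemma follows.
\end{proof}

The next estimate is the one behind Blackwell's approachability theorem \cite{Bl} and proximal aiming \cite{CLSW}.

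\begin{lem}\label{l:aim} (Aiming)
Given $c,M>0$, there are $A,\eta>0$ and $\alpha\in(0,1)$ with the following property. Suppose $t\ge0$, $\|e\|\le(A+\eta)t$, $\|h\|\le Mt$, and either $\|e\|\le Mt$ or $\ip eh\le-ct\|e\|$. Then
\[
\|e+h\|+\eta t\le(1-\alpha)At .
\]
\end{lem}

\begin{proof}
We may take $t=1$. Let $A:=\max\{3M,M^2/c\}$. In the first case, $\|e+h\|\le2M<A$. In the second, $\|e+h\|^2\le s^2-2cs+M^2$ with $s=\|e\|$. This convex function of $s$ is less than $A^2$ at $0$ and at $A$, and hence on $[0,A]$. By continuity, any small enough $\eta$ and $\alpha$ will do.
\end{proof}

\begin{lem}\label{l:polar} (Polarity)
\begin{enumerate}
\item[(a)] $B$ is $k$-tangent to $C$ at $\bar z$ if and only if it is polar to $N^k_C(\bar z)$.
\item[(b)] If $N$ is a closed cone and every $B$ polar to $N$ is $k$-tangent, then $N^k_C(\bar z)\subset N$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{(a)} Necessity was noted after Definition \ref{d:tangent}. Let $B$ be polar to $N^k_C(\bar z)$, and fix $\delta>0$. For each unit vector $\nu$ there are $b_\nu\in B_\delta$ and $M_\nu>0$ with this property: for every family $z$ in $C$ near $\bar z$ and every small family of times $t$, there is a family $z'$ in $C$ such that
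\begin{equation}\label{e:h}
h:=z'-z-tb_\nu\quad\text{satisfies}\quad\|h\|\le M_\nu t\ \text{ and }\ \ip\nu h\ge\delta t .
\end{equation}
Indeed, if $\nu\in N^k_C(\bar z)$, take $z'=z$ and choose $b_\nu$ with $\ip\nu{b_\nu}\le-\delta$. Otherwise take any $b_\nu$, and use ascent for the time $(\delta+\|b_\nu\|)t$.

Put $c:=\delta/2$. Then \eqref{e:h} gives $\ip\mu h\ge ct$ whenever $\|\mu-\nu\|<c/M_\nu$. Finitely many of these neighborhoods, centered at $\nu_1,\dots,\nu_l$, cover the unit sphere. Let $M:=\max_iM_{\nu_i}$. Take a continuous partition of unity $\{\lambda_i\}$ on $\R^d$ such that $a/\|a\|$ lies in the $i$th neighborhood whenever $\lambda_i(a)>0$ and $\|a\|\ge M$. Let $A$ and $\alpha$ be as in Lemma \ref{l:aim}.

Given $z$ and $\tau$, put $t_j:=\alpha(1-\alpha)^j\tau$, so that $\sum_{j\ge0}t_j=\tau$. Start with $z_0:=z$ and $e_0:=0$. Suppose that the families $z_j$ and $e_j$ are defined and $\|e_j\|\le At_j$. For $i=1,\dots,l$ in turn, apply \eqref{e:h} with $\nu_i$ and the time $t_j\lambda_i(-e_j/t_j)$, which is taken to be $0$ where $\tau=0$. We obtain a family $z_{j+1}$ in $C$ with
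\[
z_{j+1}-z_j=t_jb_j+h_j,\qquad b_j\in B_\delta,\qquad\|h_j\|\le Mt_j,
\]
where $h_j$ is continuous and $\ip{e_j}{h_j}\le-ct_j\|e_j\|$ wherever $\|e_j\|>Mt_j$. By Lemma \ref{l:aim}, $e_{j+1}:=e_j+h_j$ satisfies $\|e_{j+1}\|\le At_{j+1}$.

The total distance travelled is at most a fixed multiple of $\tau$. So for small $r$ all the moves are possible, and $z_j$ converges uniformly to a family $z'$ in $C$. Since $\sum_jh_j=\lim_je_j=0$, we have $z'-z=\sum_jt_jb_j\in\tau B_\delta$.

\textbf{(b)} Let $\nu\notin N$ be a unit vector, and let $B:=\nu+(R\B\cap\nu^\perp)$. Then $\min_B\ip\mu\cdot=\ip\mu\nu-R\|\mu-\ip\mu\nu\nu\|$. Since $N$ is closed, $B$ is polar to $N$ for large $R$. So $B$ is $k$-tangent, and $\nu$ admits ascent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:first}]
The minimum of $\ip{(v,-u)}\cdot$ over $B(-p)$ equals $\min_{y\in H(p)}\ip uy-\ip vp$. So the criterion follows from Lemmas \ref{l:dir} and \ref{l:polar}(a). For $H(p)=\kappa\|p\|\B$, it says that $\|v\|\le\kappa\|u\|$ on the graph of $D^*_kS(\bar x\mid\bar y)$. As this graph is a closed cone, such a $\kappa$ exists if and only if $u=0$ forces $v=0$.
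\end{proof}

\section{A second characterization: Connectivity of limits of graphical derivatives}\label{s:second}

Normals of order $k$ are still defined through families. We now remove the families from the criterion for the following class of sets.

\begin{defn} (Locally conical sets)
The set $C$ is \emph{conical at $z\in C$} if a local $\mathcal C^1$ diffeomorphism $\Phi$ with $\Phi(z)=0$ carries $C$ near $z$ onto a closed cone near $0$. It is \emph{locally conical around $\bar z$} if it is conical at all of its points near $\bar z$.
\end{defn}

We always arrange that $\nabla\Phi(z)=I$, and then the cone is $T_C(z)$. Piecewise polyhedral sets, that is, finite unions of polyhedra, are locally conical. So are their preimages under $\mathcal C^1$ submersions. A set that is conical at each of its points is locally contractible.

\begin{thm}\label{t:second} (Tangential criterion with parameters)
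\begin{enumerate}
\item[(a)] If $C$ is locally conical around $\bar z$, then $N^k_C(\bar z)$ is the closure of the set of those $\nu$ for which
\[
\{a\in\Gamma:\ip\nu a>0\}\ \text{ is not $(k-1)$-connected for some }\Gamma\in\cL_C(\bar z).
\]
\item[(b)] Let $\gph S$ be locally conical around $(\bar x,\bar y)$, with a piecewise polyhedral tangent cone there. Then $S$ is pseudo strictly $H$-differentiable with $k$ parameters at $(\bar x,\bar y)$ if and only if
\[
G(p)\cap[-H(-p)]\ \text{ is $(k-1)$-connected}
\]
whenever $p\ne0$ and $\gph G\in\cL_{\gph S}(\bar x,\bar y)$.
\end{enumerate}
\end{thm}

When the tangent cone is not piecewise polyhedral, Lemmas \ref{l:dir} and \ref{l:main} give a version of (b) with a tolerance $\delta$. The proof is an induction on the \emph{lineality space} $\{a:T+a=T\}$ of a closed cone $T$, which is a linear subspace.

\begin{lem}\label{l:iter} (Limits of tangent cones are iterated tangent cones)
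Let $C$ be locally conical around $\bar z$. Let $L$ be the lineality space of $T:=T_C(\bar z)$, and write $T_w:=T_T(w)$ for $w\in T$. Then $T$ is conical at each of its points, the lineality space of $T_w$ contains $L+\R w$, and
\[
\cL_C(\bar z)=\cL_T(0)=\{T\}\cup\bigcup_{w\in T\setminus L}\cL_{T_w}(0).
\]
Hence each member of $\cL_C(\bar z)$ arises from $T$ by taking tangent cones finitely many times.
\end{lem}

\begin{proof}
Near $0$, the cone $T$ is a diffeomorphic image of $C$, so by scaling it is conical everywhere. If $w+t_ja_j\in T$ with $t_j\searrow0$, $\ell\in L$ and $s\in\R$, then $(1+st_j)(w+t_ja_j)+t_j\ell\in T$ for large $j$. This gives the claim on the lineality space.

The derivative of $\Phi$ carries tangent cones to tangent cones, and it tends to $I$ at $\bar z$. So $\cL_C(\bar z)=\cL_T(0)$, and likewise $\cL_T(w)=\cL_{T_w}(0)$. The cone $T_T(z)$ does not change when $z$ is scaled by a positive number or translated along $L$. By scaling, $\cL_T(w)\subset\cL_T(0)$. Conversely, $T_T(z)=T$ for $z\in L$, while points $z_j\in T\setminus L$ can be replaced by unit vectors of $T\cap L^\perp$, and these have a subsequence converging to some $w\in T\setminus L$. This proves the formula. The last claim follows by induction on the codimension of $L$.
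\end{proof}

\begin{lem}\label{l:main} ($k$-tangency and connectivity)
Let $C$ be locally conical around $\bar z$. The following are equivalent, where $\Gamma$ runs through $\cL_C(\bar z)$.
\begin{enumerate}
\item $B$ is $k$-tangent to $C$ at $\bar z$.
\item $\Gamma\cap W$ is $(k-1)$-connected for each $\Gamma$ and each convex neighborhood $W$ of $B$.
\item For each $\Gamma$, the set $\Gamma\cap\inte B_\delta$ is $(k-1)$-connected for all small $\delta>0$.
\item $\{a\in\Gamma:\ip\nu a>0\}$ is $(k-1)$-connected for each $\Gamma$ and each $\nu$ such that $\ip\nu\cdot$ is positive on $B$.
\end{enumerate}
\end{lem}

\begin{proof}
After a change of coordinates, we may assume that $C=T$ and $\bar z=0$. Clearly (2) implies (3) and (4).

\textbf{Step 1: (1) implies (2).} For a cone, scaling removes the bound $r$ from Definition \ref{d:tangent}. So $B$ is $k$-tangent to $T$ at every $w\in T$, and hence to $T_w$ at $0$. By Lemma \ref{l:iter}, it is $k$-tangent to every $\Gamma$ at $0$. Take $\delta>0$ with $B_\delta\subset W$. Moving the point $0$ for time $1$ gives a point of $\Gamma\cap W$. Now let $\sigma:\mathbb S^{j-1}\to\Gamma\cap W$ be continuous, with $1\le j\le k$. On $\mathbb D^j$, put $z(s\omega):=s\sigma(\omega)$ and $\tau(s\omega):=1-s$ for $\|\omega\|=1$ and $0\le s\le1$. The moved family extends $\sigma$, and its values lie in $s\sigma(\omega)+(1-s)B_\delta\subset W$.

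We prove that each of (3) and (4) implies (1) by induction on the codimension of $L$. The case $L=\R^d$ is trivial. By Lemma \ref{l:iter}, both conditions pass to the cones $T_w$. So the induction hypothesis and a change of coordinates give:
\begin{equation}\label{e:ind}
B\text{ is $k$-tangent to $T$ at every }w\in T\setminus L.
\end{equation}
Let $\pi$ be the orthogonal projection onto $L^\perp$, let $M:=\max_{b\in B_1}\|b\|\ge1$, and let $0<\delta\le1/2$.

\textbf{Step 2: Moving away from $L$.} We claim that for $\epsilon>0$ and families $z:P\to T$ and $\tau:P\to[0,\infty)$, there are families $z_0=z,z_1,\dots,z_q$ in $T$ and $0=s_0\le s_1\le\dots\le s_q\le\tau$ such that
\begin{equation}\label{e:chain}
\begin{gathered}
z_j-z_i\in(s_j-s_i)B_\delta\quad\text{for }i\le j,\\
s_q=\tau\quad\text{wherever }\rho:=\min_i\|\pi z_i\|\ge\epsilon .
\end{gathered}
\end{equation}
The set $Z:=\{w\in T:\|\pi w\|\ge\epsilon,\ \|w\|\le\max_P(\|z\|+M\tau)\}$ is compact. By \eqref{e:ind}, it is covered by finitely many open balls with centers $w_a$ and radii $r_a/2$, where $r_a$ is as in Definition \ref{d:tangent} at $w_a$. Take continuous functions $\lambda_a\ge0$, vanishing outside these balls, whose sum is at most $1$ everywhere and equals $1$ on $Z$. Choose $q$ with $M\tau/q\le r_a/2$ for all $a$.

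To obtain $z_{i+1}$ from $z_i$, go through the indices $a$ in turn. On the closed set $\{\|z_i-w_a\|\le r_a/2\}\subset P$, the current family lies in $\B_{r_a}(w_a)$. Move it there for time $\lambda_a(z_i)\tau/q$ with velocity in $B_\delta$, and leave it unchanged elsewhere. The result is continuous, because the time vanishes where $\|z_i-w_a\|=r_a/2$. With $s_{i+1}:=s_i+\sum_a\lambda_a(z_i)\tau/q$, we get \eqref{e:chain}.

\textbf{Step 3: Using condition (4).} If $B$ contains some $b\in L$, then $z':=z+\tau b$ proves (1). Otherwise there is a unit vector $\nu\in L^\perp$ such that $\ip\nu\cdot$ is positive on $B_\delta$ for small $\delta$. Assuming (4), we show that $T\cap\inte B_\delta$ is $(k-1)$-connected for these $\delta$.

Let $T_+:=\{a\in T:\ip\nu a>0\}$. For a family $z$ in $T_+$, apply Step 2 with $\delta/2$ and $\epsilon:=\min_P\ip\nu z$. Then $\|\pi z_i\|\ge\ip\nu{z_i}\ge\epsilon$ for all $i$. So families in $T_+$ can be moved for any time with velocity in $B_{\delta/2}$.

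By (4), a continuous map $\sigma:\mathbb S^{j-1}\to T\cap\inte B_\delta\subset T_+$ with $1\le j\le k$ extends to $\beta:\mathbb D^j\to T_+$. Take a small $\gamma>0$. For $\xi\in\mathbb D^j$, put $s:=\max\{\|\xi\|,\gamma\}$, and move the family $s\beta(\xi/s)$ for time $1-s$. The result extends $\sigma$ and has its values in $s\beta(\xi/s)+(1-s)B_{\delta/2}$. This set lies in $\inte B_\delta$, by convexity if $\|\xi\|\ge\gamma$, and because $\gamma$ is small otherwise. Moving a small multiple of a point of $T_+$ for time $1$ shows that $T\cap\inte B_\delta$ is nonempty.

Under either (3) or (4), we may therefore fix an arbitrarily small $\delta$ for which $X:=T\cap\inte B_{2\delta}$ is $(k-1)$-connected.

\textbf{Step 4: Crossing $L$ with a small error.} We claim that for all families $z$ and $\tau$ and each $\gamma>0$, there is a family $z'$ in $T$ with
\begin{equation}\label{e:approx}
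z'-z\in\tau B_{2\delta}+\gamma\B,\qquad z'=z\text{ wherever }\tau=0 .
\end{equation}
Apply Step 2 with a small $\epsilon$, and put $z':=z_q$ on $\{\rho\ge\epsilon\}$. On $Q:=\{\rho\le\epsilon\}$ we restart the motion from a point of $L$. Let $\mu_i$ be the weights with sum $1$ that are proportional to $\max\{2\epsilon-\|\pi z_i\|,0\}$. Define the continuous maps
\[
a:=\sum_i\mu_iz_i,\qquad s:=\sum_i\mu_is_i,\qquad\ell:=a-\pi a\in L,\qquad\theta:=\tau-s\ge0
\]
on $Q$. Let $Q_0$ be the closed subset of $Q$ where $\rho=\epsilon$ or $\tau=0$. Since $\|\pi a\|\le2\epsilon$, and $s_q=\tau$ on $Q_0$, formula \eqref{e:chain} gives
\[
\ell-z\in sB_\delta+2\epsilon\B\ \text{ on }Q,\qquad
z_q-\ell\in T\cap(\theta B_\delta+2\epsilon\B)\ \text{ on }Q_0 .
\]
Put $\theta_0:=3\epsilon/\delta$, $Q_+:=Q\cap\{\theta\ge\theta_0\}$ and $Q_-:=Q\cap\{\theta\le\theta_0\}$. On $Q_0\cap Q_+$, the map $(z_q-\ell)/\theta$ takes its values in $X$. By (T2), it extends to $\beta:Q_+\to X$.

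Let $g:=z_q-\ell$ on $Q_0$ and $g:=\theta\beta$ on $Q_+$. On $Q_-\cap(Q_0\cup Q_+)$ we have $\|g\|<R:=3\epsilon+M\theta_0$. The set $T\cap\inte(R\B)$ is star-shaped and locally contractible. So by (T2) again, $g$ extends over $Q_-$ with values in this set.

Put $z':=\ell+g$ on $Q$. This lies in $T$ and agrees with $z_q$ on $Q_0$. So $z'$ is continuous on $P$, and equals $z$ where $\tau=0$. On $Q_+$ we have $z'-z\in\tau B_{2\delta}+2\epsilon\B$. On $Q_-$ we have $z'-z\in\tau B_\delta+(2\epsilon+R+M\theta_0)\B$. Both errors tend to $0$ with $\epsilon$, which proves \eqref{e:approx}.

\textbf{Step 5: Removing the error.} Let $\tau\le1$, and write $\tau=\sum_{j\ge1}\tau_j$ with
\[
\tau_j:=\min\{\tau,2^{1-j}\}-\min\{\tau,2^{-j}\}.
\]
Apply \eqref{e:approx} successively with the times $\tau_j$ and the errors $\delta2^{-j}$. The $j$th move has length at most $(M+\delta)2^{-j}$, so the families converge uniformly to a family $z'$ in $T$. At a given parameter, only the moves with $2^{-j}<\tau$ have any effect, and their errors add up to at most $2\delta\tau$. Hence $z'-z\in\tau B_{4\delta}$, and (1) holds.
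\end{proof}

\begin{proof}[Proof of Theorem \ref{t:second}]
\textbf{(a)} Let $N$ be the closure in the statement. If $\nu$ admits ascent, then $\ip\nu\cdot$ is positive on a $k$-tangent set, and condition (4) of Lemma \ref{l:main} applies to $\nu$. As $N^k_C(\bar z)$ is closed, it contains $N$. Conversely, each $B$ that is polar to $N$ satisfies (4), and so is $k$-tangent. Now use Lemma \ref{l:polar}(b).

\textbf{(b)} By Lemma \ref{l:iter}, each $\Gamma=\gph G$ is a finite union of polyhedra $C_a$. Let $B:=B(p)$. By compactness, the collections $\{C_a\cap B_\delta\}$ and $\{C_a\cap B\}$ have the same nerve for small $\delta$. By (T3), $\Gamma\cap B_\delta$ is then homotopy equivalent to $\Gamma\cap B$, which is a copy of $G(p)\cap[-H(-p)]$. So condition (2) of Lemma \ref{l:main} implies the stated condition. This in turn implies (3), because each compact subset of $\inte B_\delta$ lies in some $B_{\delta'}$ with $\delta'<\delta$. Lemma \ref{l:dir} finishes the proof.
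\end{proof}

\section{Examples}\label{s:ex}

The first example shows that the homotopy type of any compact polyhedron can enter Theorem \ref{t:second}.

\begin{example}\label{x:cone} (A shrinking polyhedron)
Let $X\subset\R^m$ be a nonempty finite union of polytopes, and let $S_X(x):=|x|X$ for $x\in\R$. Take $H(p)=\kappa|p|\B$ with $X\subset\kappa\B$. One limit $G$ at $(0,0)$ is $S_X$ itself, for which $G(p)\cap[-H(-p)]=|p|X$. The graph of any other limit has a vector $(\pm1,y)$ with $y\in X$ in its lineality space. For such $G$, the set $G(p)\cap[-H(-p)]$ is star-shaped about $\pm py$. Hence
\[
\lip_kS_X(0\mid0)<\infty\quad\text{if and only if}\quad X\text{ is $(k-1)$-connected.}
\]
If $X$ is the boundary of a $(k+1)$-simplex, then $k$ parameters are possible and $k+1$ are not.
\end{example}

\begin{rem} (Undecidability)
From a finite group presentation one can construct a connected finite union of rational polytopes $X\subset\R^5$ with that fundamental group. By the Adian--Rabin theorem \cite{Ra}, no algorithm decides whether a finite presentation defines the trivial group. So no algorithm decides whether a rational piecewise polyhedral map $\R\tto\R^5$ has the Aubin property with two parameters.
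\end{rem}

\begin{example}\label{x:cusp} (Local conicality is needed)
For $S(x):=\{-x^2,x^2\}$, the only limit $G$ at $(0,0)$ is the zero map. So for $H=0$ all the sets in Theorem \ref{t:second}(b) are points. Yet $\lip_1S(0\mid0)=\infty$, by the argument of Example \ref{x:first}. By Theorem \ref{t:first}, the graph has a nonzero horizontal normal of order $1$, although its Clarke normal cone is the vertical axis.
\end{example}

\section{A third characterization: What the convexified coderivative guarantees}\label{s:third}

We return to arbitrary closed graphs, and estimate the normals of order $k$ by limiting normals. Example \ref{x:cusp} shows that opposite normals are an obstacle to such an estimate.

\begin{defn} ($j$-pointed cones)
A cone $N$ is \emph{$j$-pointed} if $\nu_1,\dots,\nu_j\in N$ and $\nu_1+\dots+\nu_j=0$ imply $\nu_1=\dots=\nu_j=0$.
\end{defn}

Every cone is $1$-pointed. If $N$ is closed and $j$-pointed, compactness gives $c_0>0$ with
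\begin{equation}\label{e:point}
\|\nu_1+\dots+\nu_j\|\ge c_0(\|\nu_1\|+\dots+\|\nu_j\|)\quad\text{for all }\nu_i\in N.
\end{equation}

\begin{prop}\label{p:sum} (Sums of $k+1$ limiting normals)
The cone $N:=N_C(\bar z)$ is contained in $N^k_C(\bar z)$. If $N$ is $(k+1)$-pointed, then
\[
N^k_C(\bar z)\subset N':=N+\dots+N\qquad(k+1\text{ terms}).
\]
In particular, $N^0_C(\bar z)=N_C(\bar z)$.
\end{prop}

\begin{proof}
Suppose $\nu$ admits ascent with constant $M$. Then each point of $C$ near $\bar z$ has a tangent vector $b$ with $\|b\|\le M$ and $\ip\nu b\ge1$. The regular normals there are at a distance of at least $1/M$ from $\nu$, so $\nu\notin N$.

For the second inclusion we may assume that $C$ is closed. The cone $N'$ is closed by \eqref{e:point}. By Lemma \ref{l:polar}(b), it is enough to show that each $B$ polar to $N'$ is $k$-tangent. Fix $\delta>0$.

A convex combination $\nu$ of $k+1$ unit vectors of $N$ satisfies $\min_{B_\delta}\ip\nu\cdot\le-\delta c_0$. Unit regular normals at points near $\bar z$ are uniformly close to unit vectors of $N$. So for some $R>0$, the same bound holds for regular normals at points of $C\cap\B_R(\bar z)$, with $c:=\delta c_0/2$ in place of $\delta c_0$. By the minimax theorem,
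\begin{equation}\label{e:common}
\begin{gathered}
\text{for any $k+1$ regular normals $e_a$ at points of $C\cap\B_R(\bar z)$,}\\
\text{some $b\in B_\delta$ satisfies $\ip{e_a}b\le-c\|e_a\|$ for all $a$.}
\end{gathered}
\end{equation}
Let $M:=\max_{b\in B_\delta}\|b\|$, take $A,\eta,\alpha$ from Lemma \ref{l:aim}, and put $r:=R/(2+2M)$.

Let $z$ and $\tau$ be as in Definition \ref{d:tangent}. On $P':=\{\tau>0\}$, put $t_j:=\alpha(1-\alpha)^j\tau$ and $z_0:=z$. We construct continuous maps $b_j:P'\to B_\delta$ such that the maps $z_{j+1}:=z_j+t_jb_j$ satisfy $d(z_j,C)\le At_j$ for all $j$.

Suppose $z_j$ is given. By (T1), $P'$ has a locally finite closed cover by nonempty sets $F_a$, at most $k+1$ of which meet at any point, such that
\[
\|z_j(\xi)-z_j(\zeta)\|\le\eta t_j(\xi)\quad\text{for all }\xi,\zeta\in F_a .
\]
Pick $\zeta_a\in F_a$ and a point $w_a\in C$ nearest to $z_j(\zeta_a)$. Then $w_a\in\B_R(\bar z)$, the vector $e_a:=z_j(\zeta_a)-w_a$ lies in $\hat N_C(w_a)$, and $\|e_a\|\le(A+\eta)t_j$ on $F_a$.

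Each $\xi\in P'$ has a neighborhood that meets only those $F_a$ which contain $\xi$. For these indices, \eqref{e:common} supplies a common vector $b$. Gluing these vectors by a partition of unity gives a continuous $b_j:P'\to B_\delta$ with $\ip{e_a}{b_j}\le-c\|e_a\|$ on each $F_a$. On $F_a$, Lemma \ref{l:aim} now gives
\[
d(z_{j+1},C)\le\|z_{j+1}-w_a\|\le\|e_a+t_jb_j\|+\eta t_j\le At_{j+1}.
\]

The limit $z':=z+\sum_jt_jb_j$ is continuous on $P'$, takes its values in $C$, and satisfies $z'-z\in\tau B_\delta$. It extends continuously to $P$ by $z':=z$ on $\{\tau=0\}$.
\end{proof}

The next theorem shows that neither the pointedness nor the number of summands can be improved.

\begin{thm}\label{t:third} (Convexified coderivative criterion with parameters)
Let $D:\R^m\tto\R^n$ be positively homogeneous with closed graph, convex (possibly empty) values and $\|D\|^+<\infty$. The following are equivalent.
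\begin{enumerate}
\item Every $S$ that is locally closed at $(\bar x,\bar y)$ and satisfies $\cl\co D^*S(\bar x\mid\bar y)\subset D$ is pseudo strictly $H$-differentiable with $k$ parameters there.
\item The cone $\dom D$ is $(k+1)$-pointed, and whenever $v_i\in D(u_i)$ for $i=0,\dots,k$,
\[
\min_{y\in H(p)}\ip{u_0+\dots+u_k}y\le\ip{v_0+\dots+v_k}p\quad\text{for all }p.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Assume (2). Since $D(0)=\{0\}$, the cone $N_{\gph S}(\bar x,\bar y)$ is $(k+1)$-pointed. So (1) follows from Proposition \ref{p:sum} and Theorem \ref{t:first}.

Now assume (1). We shall use that a regular normal to a union is a regular normal to each piece containing the base point.

\textbf{Step 1: Pointedness.} If it fails, take a shortest relation $u_0+\dots+u_j=0$ among nonzero vectors of $\dom D$, so that $1\le j\le k$. Any linear relation among the $u_i$ is a multiple of this one, since otherwise a combination of the two would be a shorter positive relation. Hence the $u_i$ span a subspace $Y$ of dimension $j$, and
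\begin{equation}\label{e:simplex}
\Delta:=\{y\in Y:\ip{u_i}y<1\text{ for all }i\}
\end{equation}
is an open $j$-simplex around $0$. Choose $v_i\in D(u_i)$, and let
\[
S(x):=\bigcup_i\{y:\ip{u_i}y\ge\ip{v_i}x+\|x\|^2\}.
\]
The limiting normals of $\gph S$ at $(0,0)$ are nonnegative multiples of the $(v_i,-u_i)$, so $\cl\co D^*S(0\mid0)\subset D$.

Let $\bar v$ be the mean of the $v_i$, and take a unit vector $p$ with $\ip{\bar v}p\ge0$. Let $y_*\in Y$ solve $\ip{u_i}{y_*}=\ip{v_i-\bar v}p$ for all $i$, and put $\phi(s):=s\ip{\bar v}p+s^2$. For $s>0$, the complement of $S(sp)$ is $sy_*+\phi(s)\Delta+Y^\perp$. Write the points of $P:=\cl\Delta$ as $\lambda\omega$, with $\lambda\in[0,1]$ and $\omega\in\partial\Delta$. For a small $t>0$, consider the families
\[
x:=\lambda tp,\qquad y:=\lambda ty_*+\phi(\lambda t)\omega\in S(x),\qquad x':=tp .
\]
A family $y'$ satisfying \eqref{e:move} equals $y$ on $\partial\Delta$. The projection of $(y'-ty_*)/\phi(t)$ onto $Y$ is then a continuous map $\cl\Delta\to Y\setminus\Delta$ that fixes $\partial\Delta$. This contradicts Brouwer's theorem.

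\textbf{Step 2: The inequality.} Let $\nu:=\sum_{i=0}^k(v_i,-u_i)$, which we may assume to be nonzero. By Carath\'eodory's theorem, $\nu=\nu_0+\dots+\nu_j$ with $j\le k$, where the $\nu_i$ are linearly independent positive multiples of some of the summands. Let $\gph S$ be the union of the half-spaces $\{\ip{\nu_i}\cdot\le0\}$. Again $\cl\co D^*S(0\mid0)\subset D$.

In the coordinates $a_i=\ip{\nu_i}z$, the set $\{z\in\gph S:\ip\nu z>0\}$ is the product of a vector space with
\[
\Big\{a\in\R^{j+1}:\sum_ia_i>0\Big\}\setminus(0,\infty)^{j+1}.
\]
This is homotopy equivalent to a $j$-dimensional affine space with an open simplex removed, and so to $\mathbb S^{j-1}$. (It is empty if $j=0$.) By Theorem \ref{t:second}(a), $\nu$ is a normal of order $k$. Theorem \ref{t:first} gives the inequality.
\end{proof}

\begin{rem} (Single-valued derivatives)
Let $k\ge m$. For fixed $p$, every sum of vectors $(u,\ip vp)\in\R^{m+1}$ with $v\in D(u)$ is a sum of $m+1$ such vectors. By the minimax theorem, the inequality in (2) therefore says that one point $y\in H(p)$ satisfies $\ip uy\le\ip vp$ on all of $\gph D$. Thus $D$ guarantees a fully continuous choice exactly when $\co\dom D$ contains no line and $H$ contains a single-valued prefan satisfying \eqref{e:nor} for $D$. Single-valued prefans appear in \cite{P2} as a consequence of Clarke regularity.
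\end{rem}

\section{Applications}\label{s:app}

The constraint mappings of \cite[Proposition 6.1]{P2} have Clarke regular constraint sets. We treat the basic irregular case. Let $\Theta:=\{(a,b)\in\R^2_+:ab=0\}$, let $F:\R^n\to(\R^2)^l$ be $\mathcal C^1$, and suppose that $F(\bar x)=(a_i,b_i)_{i\le l}\in\Theta^l$. Let $\mathcal M_k$ be the set of $\lambda=(\alpha_i,\beta_i)_{i\le l}$ such that
\[
\alpha_ia_i=\beta_ib_i=0\ \text{ and }\ \alpha_i\beta_i\ge0\ \text{ for all }i,\qquad
\#\{i:\alpha_i>0,\ \beta_i>0\}\le k .
\]
Then $\mathcal M_0$ and $\mathcal M_l$ are the multiplier sets of M-stationarity and C-stationarity. The number of pairs counted here is the biactive index in the Morse theory of Jongen, R\"uckmann and Shikhman \cite{JRS1}.

\begin{prop} (Complementarity constraints)
For $S(u):=\{x:F(x)-u\in\Theta^l\}$, we have
\begin{gather*}
N^k_{\gph S}(0,\bar x)=\{(-\lambda,\nabla F(\bar x)^T\lambda):\lambda\in\mathcal M_k\},\\
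\lip_kS(0\mid\bar x)=\max_{\lambda\in\mathcal M_k,\ \|\lambda\|=1}\frac1{\|\nabla F(\bar x)^T\lambda\|},
\end{gather*}
where $1/0=\infty$.
\end{prop}

\begin{proof}
The diffeomorphism $(u,x)\mapsto(F(x)-u,x)$ carries $\gph S$ onto $\Theta^l\times\R^n$. By Theorem \ref{t:first}, it is enough to show that the normals of order $k$ to this product at $(F(\bar x),\bar x)$ form $\mathcal M_k\times\{0\}$.

The limits $\Gamma$ of its tangent cones are products of $l+n$ factors. For $i\le l$, the possible factors are $\R\times\{0\}$ if $b_i=0$, $\{0\}\times\R$ if $a_i=0$, and $\Theta$ if $a_i=b_i=0$. The other factors are $\R$. Each factor is a union of two rays. So we can identify $\Gamma$ with $\R^{l+n}$ in such a way that $\ip\nu\cdot$ becomes $\sum_i\phi_i(t_i)$, with each $\phi_i$ linear on both half-lines.

Put $I_i:=\{0\}\cup\{\phi_i>0\}$. Shrinking the coordinates $t_i\notin I_i$ to $0$ deforms $\{\sum_i\phi_i>0\}$ onto $(\prod_iI_i)\setminus\{0\}$. If some $I_i$ is a half-line, this set is star-shaped. Otherwise it is $\R^j\setminus\{0\}$, where $j$ is the number of indices with $I_i=\R$, and it fails to be $(k-1)$-connected exactly when $j\le k$.

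For a linear factor, $I_i$ is a half-line unless $\ip\nu\cdot$ vanishes on that factor. For the factor $\Theta$, we have $I_i=\{0\}$ if $\alpha_i,\beta_i\le0$, $I_i=\R$ if $\alpha_i,\beta_i>0$, and a half-line otherwise. Taking the union over $\Gamma$ in Theorem \ref{t:second}(a) gives the closed set $\mathcal M_k\times\{0\}$.
\end{proof}

So the Aubin property holds with a single continuous choice if and only if no nonzero C-multiplier lies in the kernel of $\nabla F(\bar x)^T$. This is the Mangasarian--Fromovitz condition of \cite{JRS2}, which thereby has an exact meaning as a stability property.

Next we consider equations. Let $\co_jA$ denote the set of convex combinations of $j$ points of $A$.

\begin{prop} (Continuous right inverses)
Let $f:\R^n\to\R^m$ be Lipschitz near $\bar x$. Then $D^*_kf(\bar x)(u)\subset\co_{k+1}D^*f(\bar x)(u)$ for all $u$. If
\begin{equation}\label{e:inv}
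0\notin\co_{m+1}D^*f(\bar x)(u)\quad\text{for all }u\ne0,
\end{equation}
then $f$ has a continuous right inverse $s$ near $f(\bar x)$, and $\|s(y)-\bar x\|\le\kappa\|y-f(\bar x)\|$ for some $\kappa$.
\end{prop}

\begin{proof}
Let $g:=\ip uf$. The limiting normal cone to the epigraph of $g$ at $(\bar x,g(\bar x))$ consists of the nonnegative multiples of the vectors $(v,-1)$ with $v\in\partial g(\bar x)=D^*f(\bar x)(u)$ \cite[8.9, 9.13 and 9.24]{RW}. It is $(k+1)$-pointed. So if $v\notin\co_{k+1}D^*f(\bar x)(u)$, then $(v,-1)$ admits ascent on the epigraph, by Proposition \ref{p:sum}. If this ascent moves $(x,g(x))$ to $(x',t')$, then $g(x')\le t'$. Hence moving $(x,f(x))$ to $(x',f(x'))$ is an ascent for $(v,-u)$ on $\gph f$. This proves the inclusion.

Under \eqref{e:inv}, Theorem \ref{t:first} shows that $f^{-1}$ has the Aubin property with $m$ parameters. Apply it to the constant family $(f(\bar x),\bar x)$, and let the new argument run through a small closed ball around $f(\bar x)$.
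\end{proof}

The hypothesis on the Clarke Jacobian in \cite{AIZ} is \eqref{e:inv} with the full convex hull, and it is strictly stronger. For example, let $f:\mathbb C^3\to\mathbb C$ be given near $0$ by $f(0)=0$ and $f(x)=\sum_{j=1}^3e^{ij\theta}x_j$, where $\theta=\log\log(1/\|x\|)$. Then $D^*f(0)(u)=\{u(\zeta,\zeta^2,\zeta^3):|\zeta|=1\}$, whose convex hull contains $0$. Suppose that $u\neq0$ and three of these points had $0$ as a convex combination. Averaging the cubic $\prod_a(\zeta-\zeta_a)$ over its roots with the same weights would then give $\zeta_1\zeta_2\zeta_3=0$. So \eqref{e:inv} holds with $m=2$.

Our last application concerns selections. We say that $S$ has \emph{approximate selections} near $0$ if there is a ball around $0$ on which, for every $\epsilon>0$, some continuous $s$ satisfies $d(s(x),S(x))\le\epsilon$.

\begin{thm} (Selections of maps with nonconvex values)
Let $E\subset\R^m$ be a closed cone. Consider the maps $S:\R^n\tto\R^m$ that are locally closed and have the Aubin property at $(0,0)$, with $\dom D^*S(0\mid0)\subset E$.
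\begin{enumerate}
\item[(a)] If $E$ is $(n+1)$-pointed, each such map has a continuous selection $s$ near $0$ with $\|s(x)\|\le\kappa\|x\|$ for some $\kappa$.
\item[(b)] All such maps have approximate selections near $0$ if and only if $E$ is $n$-pointed.
\end{enumerate}
\end{thm}

\begin{proof}
If $E$ is $(k+1)$-pointed, then \eqref{e:point}, the Mordukhovich criterion, Proposition \ref{p:sum} and Theorem \ref{t:first} give $\lip_kS(0\mid0)\le\lip S(0\mid0)/c_0$. Fix a number $\kappa$ above this bound.

For (a), take $k=n$, the constant family $(0,0)$, and $x'$ running through a ball. If $E$ is $n$-pointed, take $k=n-1$ and $P=\mathbb S^{n-1}$. For a small step $h>0$, we get families $y_0=0,y_1,\dots$ with $y_i(\omega)\in S(ih\omega)$ and $\|y_{i+1}-y_i\|\le\kappa h$, up to a radius that does not depend on $h$. Linear interpolation along rays gives a continuous $s$ with $d(s(x),S(x))\le2\kappa h$.

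Now suppose that $E$ is not $n$-pointed. Take $u_0,\dots,u_j\in E$, $Y$ and $\Delta$ as in \eqref{e:simplex}, with $1\le j\le n-1$. Write $y_Y$ for the projection of $y$ onto $Y$, and let $\Lambda$ be a lattice in $Y$. Since $j<n$, the torus $Y/\Lambda$ has a smooth embedding $\iota$ into the open unit ball of $\R^n$. Let $O$ be a tubular neighborhood of its image in that ball, and let $\varrho:O\to Y/\Lambda$ be smooth with $\varrho\circ\iota=\mathrm{id}$. Take a smooth $\phi\ge0$ that has compact support in $O$ and is positive on the torus. Make it so small that the translates of $(\max\phi)\cl\Delta$ by $\Lambda$ are disjoint. Regarding $\varrho(x)$ as a coset, define the open set
\[
\Omega:=\{(x,y):\phi(x)>0,\ y_Y\in\varrho(x)+\phi(x)\Delta\}.
\]
Near each boundary point, the complement of $\Omega$ is $\bigcup_i\{\ip{u_i}{y-g(x)}\ge\phi(x)\}$, where $g$ is a local lift of $\varrho$. So its regular normals are nonnegative multiples of vectors $(v,-u_i)$ with $v$ in a bounded set.

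Let $r_l:=4^{-l}/2$ and $a_l:=4^{-l}e$ for a unit vector $e$. The balls $\B_{r_l}(a_l)$ are disjoint. Let $\gph S$ be the complement of the union of the images of $\Omega$ under the maps $(x,y)\mapsto(a_l+r_lx,r_l^2y)$. Over the $l$th ball, the regular normals are nonnegative multiples of the vectors $(r_lv,-u_i)$. Over $x=0$ they vanish, because $d(y,S(x))=O(\|x\|^2)$ uniformly in $y$. Hence $\dom D^*S(0\mid0)\subset E$ and $\lip S(0\mid0)=0$.

Let $s$ be continuous on the $l$th ball, and put $x(w):=a_l+r_l\,\iota(w+\Lambda)$ for $w\in Y$. The map $w\mapsto r_l^{-2}s(x(w))_Y$ is continuous and bounded, so it has a fixed point $w$. There $s(x(w))_Y$ is the center of a removed simplex. So $d(s(x(w)),S(x(w)))\ge\epsilon_l$ for some $\epsilon_l>0$ that does not depend on $s$. Every neighborhood of $0$ contains one of the balls, so $S$ has no approximate selections near $0$.
\end{proof}

For $n\ge2$, we do not know whether exact continuous selections must exist when $E$ is $n$-pointed but not $(n+1)$-pointed.

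\end{document}
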